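\documentclass[3p,11pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{note}{Note}

\begin{document}

\begin{frontmatter}

\title{Consistency and Sinkhorn scaling: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brunelli and Lorenzini recently showed that a pairwise comparison matrix is
consistent exactly when its doubly stochastic scaling is uniform, and exactly
when either scaling factor reproduces the judgments. This paper derives their
characterization from the definitions in a few lines. Three of the four
conditions turn out to be restatements of one another, and a single column sum
links them to consistency. No scaling has to be constructed, and Sinkhorn's
uniqueness theorem is no longer needed. For inconsistent matrices, the same sum
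expresses the errors of the scaling factors as averages over triads.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A decision-maker who must weigh several criteria often finds it easiest to
compare them two at a time. The answers seldom fit together perfectly, and much
of the theory of pairwise comparisons deals with recognizing when they do and
with extracting weights when they do not.

Perfect agreement, or consistency, has been characterized in several ways.
\citet{Saaty1977} used the largest eigenvalue of the matrix of judgments,
\citet{CrawfordWilliams1985} the residuals of a logarithmic regression, and
\citet{SteinMizzi2007} the column sums. Recently, \citet{BL2026} connected the
subject with entropy-regularized optimal transport. Their central result,
Proposition~1 in their paper, states that consistency is equivalent to each of
three conditions on the scaling of the matrix to doubly stochastic form. Their
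prioritization method and their inconsistency index are both built on it.

Their proof, the only one of which we are aware, is a cycle of four
implications. The first constructs a particular scaling of a consistent matrix.
To identify it with the scaling in the statement, one needs the uniqueness
theorem of \citet{Sinkhorn1964}. The next two solve for one scaling factor in
terms of the other and substitute, and the last is the definition of
consistency.

The contribution of this paper is a shorter proof which uses no theorem at all.
We work with the given scaling from the start. Dividing each entry by a diagonal
entry shows that the three conditions on the scaling say the same thing, and one
column sum does the rest. With the row factors set to one, this sum also appears
in the proof of Proposition~2 of \citet{BL2026}, on the first step of the
scaling algorithm. It is familiar, too, from the fitting of independent
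contingency tables \citep[see][]{Fienberg1970}. What we use here is that it works for arbitrary
row factors, so that it can replace both the construction and the uniqueness
theorem.

Sections~\ref{sec:pairwise} and~\ref{sec:OT} fix the notation for pairwise
comparisons and for optimal transport. Section~\ref{sec:bridge} states the
characterization and two complements, and Section~\ref{sec:conclusions}
discusses what has been gained. The proofs are collected in the Appendix.

\section{Pairwise comparisons}
\label{sec:pairwise}

A \emph{pairwise comparison matrix} is a positive matrix
$\mathbf A=(a_{ij})_{n\times n}$ with $a_{ij}a_{ji}=1$ for all $i,j$. In
particular, $a_{ii}=1$. A positive vector $\mathbf w$ is \emph{compatible} with
$\mathbf A$ if $a_{ij}=w_i/w_j$ for all $i,j$, and $\mathbf A$ is
\emph{consistent} if it has a compatible vector. We write $\mathcal A$ for the
set of pairwise comparison matrices and $\mathcal A^*$ for the consistent ones.

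For any positive vector $\mathbf w$, the number $a_{ij}w_j/w_i$ is its
multiplicative \emph{error} on the judgment $a_{ij}$. Inconsistency can be
measured through the \emph{triad products} and their maximum,
\[
t_{ijk}=a_{ij}a_{jk}a_{ki},\qquad T=\max_{i,j,k}t_{ijk}.
\]
Since $t_{jik}=1/t_{ijk}$, all triad products lie in $[1/T,T]$. For $n\ge3$, the
index of \citet{DuszakKoczkodaj1994} equals $1-1/T$.

\section{Optimal transport and matrix scaling}
\label{sec:OT}

A positive square matrix is \emph{doubly stochastic} if each of its rows and
columns sums to one. It can be read as a plan for moving one unit out of each of
$n$ sources and into each of $n$ destinations. Given costs $c_{ij}$ and
$\alpha>0$, the entropy-regularized transport problem with unit marginals
\citep[see][]{PeyreCuturi2019} asks for the positive doubly stochastic matrix
$\mathbf X$ that minimizes
\begin{equation}
\label{eq:F}
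F(\mathbf X)=\sum_{i,j}\bigl(c_{ij}x_{ij}+\alpha\,x_{ij}\log x_{ij}\bigr).
\end{equation}
Its solution is described by the following notion.

\begin{definition}
A \emph{Sinkhorn scaling} of a positive square matrix $\mathbf A$ is a doubly
stochastic matrix $\mathbf S=\mathbf D_1\mathbf A\mathbf D_2$, where
$\mathbf D_1=\operatorname{diag}(u_1,\dots,u_n)$ and
$\mathbf D_2=\operatorname{diag}(v_1,\dots,v_n)$ have positive diagonals.
Entrywise,
\[
s_{ij}=u_i\,a_{ij}\,v_j .
\]
\end{definition}

\begin{theorem}[\citet{Sinkhorn1964}]
\label{th:Sinkhorn}
Every positive square matrix has exactly one Sinkhorn scaling $\mathbf S$. The
factors are unique up to replacing $(\mathbf D_1,\mathbf D_2)$ by
$(\beta\mathbf D_1,\beta^{-1}\mathbf D_2)$ with $\beta>0$.
\end{theorem}

Theorem~\ref{th:Sinkhorn} explains why one may speak of \emph{the} scaling of
$\mathbf A$. None of our proofs invokes it, because each applies to whichever
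scaling is given.

\section{A direct bridge between the two theories}
\label{sec:bridge}

We can now state the characterization in full. As usual, $\mathbf 1$ is the
vector of ones.

\begin{proposition}[\citet{BL2026}]
\label{prop:main}
For any $\mathbf A\in\mathcal A$ and any Sinkhorn scaling
$\mathbf S=\mathbf D_1\mathbf A\mathbf D_2$, these four statements are
equivalent:
\begin{enumerate}
\item[(i)] $\mathbf A\in\mathcal A^*$;
\item[(ii)] $\mathbf S=\frac1n\mathbf 1\mathbf 1^\top$;
\item[(iii)] $(v_1,\dots,v_n)$ is compatible with $\mathbf A$, i.e.,
$a_{ij}=v_i/v_j$ for all $i,j$;
\item[(iv)] $(1/u_1,\dots,1/u_n)$ is compatible with $\mathbf A$, i.e.,
$a_{ij}=u_j/u_i$ for all $i,j$.
\end{enumerate}
\end{proposition}

The proof reads (iii) as saying that $\mathbf S$ has constant rows, and (iv) as
saying that it has constant columns. It then observes that normalizing the
columns of a consistent matrix forces the column factors to be compatible, no
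matter how the rows have been scaled.

\begin{note}
This last step uses only the column sums. It therefore also shows why alternate
normalization of columns and rows stops after one round on a consistent matrix
\citep[Proposition~2]{BL2026}. The first column normalization gives compatible
factors $v_j$, hence constant rows $a_{ij}v_j=v_i$, and the row normalization
turns every entry into $1/n$.
\end{note}

\subsection{Priority vectors and inconsistency}

\citet{BL2026} proposed the weights $w_i=\sqrt{v_i/u_i}$ for arbitrary
$\mathbf A\in\mathcal A$. Since our argument constructs nothing, it carries over
to inconsistent matrices, where it gives the errors of both factors exactly.

\begin{proposition}
\label{prop:errors}
For any $\mathbf A\in\mathcal A$, any Sinkhorn scaling of it, and all $i,j$,
\begin{equation}
\label{eq:average}
a_{ij}\frac{v_j}{v_i}=\sum_k s_{kj}\,t_{ijk},
\qquad
a_{ij}\frac{u_i}{u_j}=\sum_k s_{ik}\,t_{ijk}.
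\end{equation}
Consequently, these two errors lie in $[1/T,T]$, and so does the error
$a_{ij}w_j/w_i$ of the weights $w_i=\sqrt{v_i/u_i}$.
\end{proposition}

Thus the error of either factor on a judgment is an average over the triads
containing that judgment, with weights supplied by $\mathbf S$. The resulting
bound is a counterpart of the estimates of \citet{Kulakowski2015}, who
controlled the errors of the eigenvector method by the index $1-1/T$.

\begin{example}
With $\mathbf D_1=\frac17\operatorname{diag}(1,2,2)$ and
$\mathbf D_2=\operatorname{diag}(2,1,1)$, the matrix
\[
\mathbf A=\begin{pmatrix}1&4&1\\ 1/4&1&2\\ 1&1/2&1\end{pmatrix}
\quad\text{is scaled to}\quad
\mathbf S=\frac17\begin{pmatrix}2&4&1\\ 1&2&4\\ 4&1&2\end{pmatrix}.
\]
Here $(t_{121},t_{122},t_{123})=(1,1,8)$. Averaging with the second column of
$\mathbf S$ gives $(4+2+8)/7=2$, which is the error $a_{12}v_2/v_1$.
\end{example}

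\subsection{Interpretation as a transport problem}

The link with optimal transport is completed by identifying $\mathbf S$ with the
optimal plan. \citet[Proposition~9]{BL2026} do so by quoting the known form of
the minimizer. To keep the whole connection self-contained, we include the
classical direct verification. It is an instance of the Pythagorean identity for
relative entropy; see \citet{Csiszar1975} and, for its history,
\citet[Section~3.4]{Idel2016}.

\begin{proposition}
\label{prop:OT}
Let $\mathbf A\in\mathcal A$, $\alpha>0$ and $c_{ij}=-\alpha\log a_{ij}$. Any
Sinkhorn scaling $\mathbf S$ of $\mathbf A$ is the unique minimizer of
\eqref{eq:F} among positive doubly stochastic matrices.
\end{proposition}

Together, Propositions~\ref{prop:main} and~\ref{prop:OT} say that the judgments
are consistent precisely when the optimal plan is uniform.

\section{Discussion and conclusions}
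\label{sec:conclusions}

The characterization of \citet{BL2026} follows from two ratios and one sum.
Their proof was already elementary apart from its reliance on the uniqueness of
the scaling. The present one removes that reliance, together with the explicit
construction and the two substitution arguments. It shows that the equivalence
of (ii), (iii) and (iv) comes from the unit diagonal of $\mathbf A$, and that
consistency enters only through the normalization of the columns.

We have not revisited the axiomatic properties of their index and weights, or
the agreement of the weights with the geometric mean for $n=3,4$. The identities
\eqref{eq:average} hold for every $n$, and they may be of use in studying the
closeness of the two methods which those authors observed for larger matrices.

\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Since $s_{ij}=u_ia_{ij}v_j$ and $a_{ii}=a_{jj}=1$,
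\[
\frac{s_{ij}}{s_{ii}}=a_{ij}\frac{v_j}{v_i},
\qquad
\frac{s_{ij}}{s_{jj}}=a_{ij}\frac{u_i}{u_j}.
\]
So (iii) says that every row of $\mathbf S$ is constant, and (iv) that every
column is constant. Rows and columns sum to one, so each of these is equivalent
to (ii).

By definition, (iii) implies (i). Conversely, if $\mathbf w$ is compatible with
$\mathbf A$, then for every $j$
\[
1=\sum_k s_{kj}=\frac{v_j}{w_j}\sum_k u_kw_k .
\]
Hence $v_j/w_j$ does not depend on $j$, and $v_i/v_j=w_i/w_j=a_{ij}$, which is
(iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:errors}]
Using $a_{kj}a_{jk}=1$ and $a_{ik}a_{ki}=1$, respectively, we get
\[
s_{kj}\,t_{ijk}=a_{ij}v_j\,u_ka_{ki}=a_{ij}\frac{v_j}{v_i}\,s_{ki},
\qquad
s_{ik}\,t_{ijk}=a_{ij}u_i\,a_{jk}v_k=a_{ij}\frac{u_i}{u_j}\,s_{jk}.
\]
Summing over $k$ gives \eqref{eq:average}. Both right-hand sides of
\eqref{eq:average} are convex combinations of numbers in $[1/T,T]$, and
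$a_{ij}w_j/w_i$ is the geometric mean of the two left-hand sides.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:OT}]
Let $\mathbf X$ be positive and doubly stochastic. From
$a_{ij}=s_{ij}/(u_iv_j)$ and the row and column sums of $\mathbf X$,
\[
\frac{F(\mathbf X)}{\alpha}
=\sum_{i,j}x_{ij}\log\frac{x_{ij}}{a_{ij}}
=\sum_{i,j}x_{ij}\log\frac{x_{ij}}{s_{ij}}+\sum_i\log u_i+\sum_j\log v_j .
\]
Subtract the same formula for $\mathbf X=\mathbf S$. The inequality
$\log y\ge1-1/y$, which is strict for $y\ne1$, gives
\[
\frac{F(\mathbf X)-F(\mathbf S)}{\alpha}
=\sum_{i,j}x_{ij}\log\frac{x_{ij}}{s_{ij}}
\ \ge\ \sum_{i,j}(x_{ij}-s_{ij})=0,
\]
with equality only if $\mathbf X=\mathbf S$.
\end{proof}

\end{document}
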